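# Stabilizing Multi-Objective Model Predictive Control with Rarely Updated Cost Bounds and Semidefinite Stage Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective model predictive control (MOMPC), a changing choice among Pareto-optimal solutions can destabilize the plant. Herrmann-Wicklmayr and Flaßkamp proved asymptotic stability when no objective may increase and every stage cost is positive definite in the state. This paper weakens both requirements in the same nominal setting with terminal ingredients. The upper bound on the cost vector may start at any fixed multiple of the initial cost, and it moves only a fraction $\eta_k$ toward the current cost in step $k$. For positive definite stage costs, $\sum_k\eta_k=\infty$ guarantees asymptotic stability under arbitrary preferences. One linear-quadratic example shows that every summable sequence fails.

With compact constraints and globally Pareto-optimal solutions, the guarantee extends to two classes of semidefinite costs. The first consists of nonlinear problems in which each objective penalizes either the state or the input, given a strict terminal decrease and a nondegenerate drift. The second consists of linear problems with, for example, convex quadratic or polyhedral data, where only the sum of the stage costs has to be definite. For quadratic costs and an interior fixed point, additional rank conditions yield a local exponential rate and a closed-loop cost bound for each objective.

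**Keywords:** multi-objective model predictive control, descent condition, semidefinite stage costs, fixed point stabilization

## 1 Introduction

An MOMPC controller solves an optimal control problem with several objectives at every sampling instant, and a decision-making (DM) mechanism picks one of the resulting trade-offs. Since the preference may change between instants, the chosen solutions need not decrease a common Lyapunov function. Stability is therefore enforced by a *descent condition*, which is an upper bound on the cost vector. Such a bound removes part of the Pareto front from the DM, so it should be as weak as possible.

Grüne and Stieler [2] bound every objective by the cost of the shifted previous solution. Eichfelder et al. [3] keep this bound for one strictly dissipative objective only. Herrmann-Wicklmayr and Flaßkamp [1] bound every objective by its previous value. Their theorem requires each stage cost to be positive definite in the state, and they point out that the individual performance bounds of [2] are lost. Definiteness excludes natural objectives such as input energy or the error in one output. In the case study of [1], it is obtained by weights of size $10^{-6}$.

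Other approaches restrict the switching between cost functions by an average dwell time [4] or by multiple Lyapunov functions [5], or require a tracking cost to decrease every few steps [6]. With a single objective, semidefinite costs are usually treated through detectability [7, 8], and minimum-energy stabilization of linear systems is classical [9].

The main contribution of this paper is a stability theorem that contains the one in [1] and extends it in two directions.

1. *Descent condition:* All objectives may increase, and none is required to decrease at any prescribed time. It suffices that the bound moves toward the current cost by fractions with a divergent sum, for instance by being reset at infinitely many, arbitrarily sparse instants. Divergence cannot be dispensed with. The averaging is borrowed from the nonmonotone line search of Zhang and Hager [10], which was carried over to multi-objective optimization in [11].
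2. *Stage costs:* For the nonlinear and linear problem classes (B) and (C) of Theorem 1, no individual stage cost has to be definite in the state. Global Pareto optimality supplies the missing decrease. A bilinear example shows that this fails for general nonlinear problems, even if one stage cost is definite.

Theorem 2 adds a rate and individual performance bounds for quadratic costs under rank conditions.

Section 2 collects notions from multi-objective optimization. Section 3 presents the scheme and the theorems. Section 4 examines the limits of the results, and Section 5 concludes. The appendices contain the longer proofs.

**Notation.** Vector inequalities, including strict ones, hold in every component. The sum and the smallest of the components of $b$ are $\operatorname{sum}(b)$ and $\min b$. The norm $\|\cdot\|$ is Euclidean, and $e_i$ is the $i$-th unit vector. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero.

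## 2 Multi-Objective Optimization

### 2.1 Efficient Solutions

Let $\mathcal J=(J_1,\dots,J_{n_J})^\top$ be minimized over a feasible set. A feasible point $y$ *dominates* $x$ if $\mathcal J(y)\le\mathcal J(x)$ and $\mathcal J(y)\ne\mathcal J(x)$. It *strictly dominates* $x$ if $\mathcal J(y)<\mathcal J(x)$. A feasible point is *efficient* if it is not dominated, and *weakly efficient* if it is not strictly dominated. For a point with $\mathcal J(x)\le b$, these properties do not depend on whether $\mathcal J\le b$ is added as a constraint.

### 2.2 A Class of Convex Functions

The following class is related to the weakly analytic functions of parametric optimization [12].

**Definition 1 (Tame function).** A convex function $g:\mathbb R^n\to\mathbb R$ is *tame* if, for all $x,d\in\mathbb R^n$, the inequality
$$
g(y+d/2)-g(y)\le\tfrac12\big(g(x+d)-g(x)\big) \tag{1}
$$
holds for all $y$ in some neighborhood of $x$.

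**Lemma 1.** *Affine functions, strictly convex functions and convex functions of one variable are tame. Finite sums, finite maxima and precomposition with affine maps preserve tameness. In particular, convex quadratic functions and finite maxima of affine functions are tame.*

*Proof.* If $g$ is not affine on the segment $[x,x+d]$, then (1) is strict at $y=x$ and holds nearby by continuity. This settles strictly convex functions, and affine functions give equality. In one variable, let $g$ be affine on $[x,x+d]$ with, by symmetry, $d>0$. The slopes of $g$ to the left of $x+d$ do not exceed its slope on this segment, which gives (1).

Sums and affine precomposition are immediate. Let $g=\max_jg_j$. For $y$ near $x$, each $j$ satisfies
$$
g_j(y+d/2)\le g(y)+\tfrac12\big(g(x+d)-g(x)\big).
$$
If $g_j(x)=g(x)$, this follows from (1) for $g_j$. Otherwise it is strict at $y=x$ by convexity. ∎

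## 3 MOMPC with a Relaxed Descent Condition

### 3.1 Formulating the MOMPC Problem

Consider the system $z^+=f(z,v)$ with $f:\mathbb R^{n_z}\times\mathbb R^{n_v}\to\mathbb R^{n_z}$, constraint sets $\mathbf Z$ and $\mathbf V$, a terminal set $\mathbf Z_0\subseteq\mathbf Z$, and a horizon $N\ge2$. The fixed point is placed at the origin. A *plan from $z_0$* is a vector $x=(z_0,\dots,z_N,v_0,\dots,v_{N-1})$ with
$$
z_{j+1}=f(z_j,v_j),\quad z_j\in\mathbf Z,\quad v_j\in\mathbf V\quad(0\le j<N),\qquad z_N\in\mathbf Z_0 .
$$
Its objectives are
$$
J_i(x)=\sum_{j=0}^{N-1}\ell_i(z_j,v_j)+F_i(z_N),\qquad i=1,\dots,n_J,
$$
with nonnegative costs $\ell_i$ on $\mathbf Z\times\mathbf V$ and $F_i$ on $\mathbf Z_0$. Write $\ell=(\ell_1,\dots,\ell_{n_J})^\top$ and $W(x)=\operatorname{sum}(\mathcal J(x))$. Dominance and efficiency always refer to plans from the same state.

**Algorithm 1 (Relaxed MOMPC).** Choose $\Gamma\ge1$ and a possibly infinite bound $b(0)$ that is met by some plan from $z(0)$. For $k=0,1,\dots$:

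1. Let the DM select a plan $x(k)$ from $z(k)$ with $\mathcal J^*(k):=\mathcal J(x(k))\le b(k)$.
2. Apply its first input $v(k)$, so that $z(k+1)=f(z(k),v(k))$.
3. Update the bound by
$$
b(1)=\Gamma\mathcal J^*(0),\qquad b(k+1)=(1-\eta_k)\,b(k)+\eta_k\,\mathcal J^*(k)\quad(k\ge1), \tag{2}
$$
where $\eta_k\in[0,1]$ may be chosen online.

The descent condition of [1] is the case $\Gamma=1$, $\eta_k\equiv1$. For all parameters,
$$
\mathcal J^*(k-1)\le b(k),\qquad b(k+1)\le b(k)\qquad(k\ge1). \tag{3}
$$
Hence every choice allowed in [1] remains allowed. Abbreviate
$$
s_k=\sum_{j=1}^k\eta_j,\qquad B(k)=\operatorname{sum}(b(k)),\qquad W(k)=W(x(k)).
$$

### 3.2 Stabilizing MOMPC Scheme

**Assumption 1 (Terminal ingredients).** The origin is interior to $\mathbf Z_0$. There are $\alpha_F\in\mathcal K$ and $\kappa:\mathbf Z_0\to\mathbf V$ such that, for all $z\in\mathbf Z_0$ and all $i$, one has $F_i(z)\le\alpha_F(\|z\|)$, $f(z,\kappa(z))\in\mathbf Z_0$, and
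$$
F_i(f(z,\kappa(z)))+\ell_i(z,\kappa(z))\le F_i(z)-\gamma(\|z\|). \tag{4}
$$
Here either $\gamma\equiv0$, as in [1], or $\gamma\in\mathcal K$. In the latter case the terminal decrease is called *strict*.

Two standard comparison plans result [1, 2]. The *$\kappa$-plan* from $z\in\mathbf Z_0$ is generated by $\kappa$. Summing (4) shows that each of its objectives is at most $\alpha_F(\|z\|)$. The *candidate* $\sigma x$ of a plan $x$ is the plan from $z_1$ with inputs $(v_1,\dots,v_{N-1},\kappa(z_N))$. By (4),
$$
\mathcal J(\sigma x)\le\mathcal J(x)-\ell(z_0,v_0)-\gamma(\|z_N\|)\mathbf 1. \tag{5}
$$

The next assumption is not needed for positive definite stage costs.

**Assumption 2 (Regularity).** The sets $\mathbf Z,\mathbf V,\mathbf Z_0$ are compact, and $f,\ell_i,F_i$ are continuous. Moreover, $0\in\mathbf V$, $f(0,0)=0$ and $\ell(0,0)=0$.

Under this assumption, the set of all plans is compact.

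**Definition 2 (Definiteness).** A stage cost $\ell_i$ is *state-definite* if $\ell_i(z,v)\ge\alpha_\ell(\|z\|)$ on $\mathbf Z\times\mathbf V$ for some $\alpha_\ell\in\mathcal K$. It is *input-definite* if

- for each $z\in\mathbf Z$, the function $\ell_i(z,\cdot)$ is convex on $\mathbf V$ with unique minimizer $0$, and
- $\ell_i(z,0)+F_i(z)=o(\|z\|)$ as $z\to0$.

For example, with a quadratic terminal cost, $z^\top Qz+v^\top Rv$ is input-definite for $R\succ0$ and every $Q\succeq0$, including $Q=0$.

**Theorem 1 (Stabilizing scheme).** *Let Assumption 1 and one of the following conditions hold.*

**(A)** *Every $\ell_i$ is state-definite. Each $x(k)$ is strictly dominated neither by $\sigma x(k-1)$, if $k\ge1$, nor by the $\kappa$-plan, if $z(k)\in\mathbf Z_0$.*

**(B)** *Assumption 2 holds, the terminal decrease is strict, $\mathbf V$ is convex, $f$ is locally Lipschitz, and $f(z,0)\ne0$ for $z\in\mathbf Z\setminus\{0\}$. Every $\ell_i$ is state-definite or input-definite. Each $x(k)$ is weakly efficient.*

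**(C)** *Assumption 2 holds, $f$ is linear, all $\ell_i$ and $F_i$ are tame, and each of $\mathbf Z,\mathbf V,\mathbf Z_0$ has the form $\{g\le0\}$ with $g$ tame. Each $x(k)$ is efficient. In addition, either*

- **(C1)** *$\sum_i\ell_i$ is state-definite, or*
- **(C2)** *$\sum_i\ell_i(z,\cdot)$ is strictly convex for every $z$, and the terminal decrease is strict.*

*Then a selection with the stated property exists at every step of Algorithm 1. For each $\varepsilon>0$ there are $\rho,S>0$, depending only on $\varepsilon$, $\Gamma$ and the problem data, such that*
$$
\|z(k)\|<\varepsilon\quad\text{whenever}\quad\|z(0)\|<\rho\quad\text{or}\quad s_k\ge S\,(1+W(0)).
$$
*In particular, if $\sum_k\eta_k=\infty$, the origin is asymptotically stable for every such DM, and it attracts every feasible initial state.*

Case (B) includes the trade-off between $\ell_1=\|z\|^2$ and $\ell_2=\|v\|^2$ for nonlinear systems. Its condition on $f(\cdot,0)$ holds whenever this map is injective, as it is for the exact sampling of a differential equation with a locally Lipschitz right-hand side. In (C2), no stage cost has to depend on the state.

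The proof uses two lemmas, which are proved in Appendices A and B.

**Lemma 2.** *In cases (A) and (B), there is a nondecreasing function $\alpha\ge0$, positive on $(0,\infty)$ and determined by the problem data, such that*
$$
\min\mathcal J(x)\ge\alpha\big(\max\{\|z_0\|,\|z_1\|\}\big)\quad\text{for every plan }x, \tag{6}
$$
$$
\max_i\big(J_i^*(k-1)-J_i^*(k)\big)\ge\alpha(\|z(k-1)\|)\quad\text{for }k\ge1. \tag{7}
$$

**Lemma 3.** *In case (C), the following statements hold.*

*(a) The efficient plans, taken over all initial states, form a compact set.*

*(b) An efficient plan from the origin has $\mathcal J=0$ and $z_1=0$.*

*(c) Let $x^0,\dots,x^N$ be efficient plans such that $x^{j+1}$ starts at the state $z_1$ of $x^j$, and $\mathcal J(x^j)\le\mathcal J(x^N)$, for all $j<N$. Then $\mathcal J(x^N)=0$, and $x^N$ starts at the origin.*

*Proof of Theorem 1.*

**Feasibility:** By (3) and (5), the candidate meets the bound at every $k\ge1$. In case (A), select the candidate, or at $k=0$ any plan meeting the bound. Replace it by the $\kappa$-plan if the latter strictly dominates it. In cases (B) and (C), a minimizer of $W$ among the plans meeting the bound exists and is efficient.

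**Stability in cases (A) and (B):** Since $x(k)$ is not strictly dominated by the $\kappa$-plan,
$$
\min\mathcal J^*(k)\le\alpha_F(\|z(k)\|)\quad\text{if }z(k)\in\mathbf Z_0. \tag{8}
$$
By (2) and (3), $\mathcal J^*(k)\le\Gamma\mathcal J^*(0)$ for all $k$. For $z(0)\in\mathbf Z_0$, (6) and (8) thus give
$$
\alpha(\|z(k)\|)\le\Gamma\alpha_F(\|z(0)\|).
$$
Choose $\rho$ such that $\Gamma\alpha_F(\rho)<\alpha(\varepsilon)$ and the ball of radius $\rho$ lies in $\mathbf Z_0$.

**Attractivity in cases (A) and (B):** For $k\ge1$, let $g(k)=B(k)-W(k)$. Since $B(k)-B(k+1)=\eta_kg(k)$,
$$
\sum_{k\ge1}\eta_k\,g(k)\le\Gamma W(0). \tag{9}
$$
The vector $b(k)-\mathcal J^*(k)$ is nonnegative, and by (3) it is at least $\mathcal J^*(k-1)-\mathcal J^*(k)$. Hence (7) implies
$$
g(k)\ge\alpha(\|z(k-1)\|). \tag{10}
$$

Suppose that $g(k)$ is small. Then $z(k-1)$ is small by (10), and $\min\mathcal J^*(k-1)$ is small by (8). Applying (6) to $x(k-1)$ shows that $z(k)$ is small, so $\min\mathcal J^*(k)$ is small by (8). Finally, $\min b(k)\le\min\mathcal J^*(k)+g(k)$. These implications involve only $\alpha$, $\alpha_F$ and $\mathbf Z_0$. Consequently, there is $\theta>0$, depending only on $\varepsilon$ and the data, such that
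$$
g(k)<\theta\quad\Longrightarrow\quad\min b(k)<\alpha(\varepsilon).
$$
If $\theta s_K>\Gamma W(0)$, then (9) yields an index $1\le k\le K$ with $g(k)<\theta$. By (6) and (3),
$$
\alpha(\|z(K)\|)\le\min b(K)\le\min b(k)<\alpha(\varepsilon).
$$
Thus $S=\Gamma/\theta$ is a valid choice.

**Stability in case (C):** For $k>N$, let $G(k)=B(k-N)-W(k)\ge0$. For each $\varepsilon>0$ there is $\theta(\varepsilon)\in(0,\varepsilon]$, depending only on $\varepsilon$ and the data, such that
$$
G(k)<\theta(\varepsilon)\quad\Longrightarrow\quad B(k-N)<\varepsilon\ \text{ and }\ \|z(k)\|<\varepsilon. \tag{11}
$$
Otherwise there would be a sequence of windows $x(k-N),\dots,x(k)$, possibly from different closed loops, that violate the conclusion while $G(k)\to0$. By Lemma 3(a), a subsequence converges to efficient plans $x^0,\dots,x^N$. All cost vectors in a window are bounded by $b(k-N)$, and $b(k-N)-\mathcal J^*(k)\to0$. Hence $\mathcal J(x^j)\le\mathcal J(x^N)$. Lemma 3(c) gives $B(k-N)\to0$ and $z(k)\to0$, a contradiction.

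By Lemma 3(a) and (b), $\mathcal J(x)$ and $z_1$ tend to zero as $z_0\to0$, uniformly over efficient plans. For sufficiently small $\rho$, the inequality $\|z(0)\|<\rho$ therefore implies $\|z(k)\|<\varepsilon$ for $k\le N$, as well as $B(1)<\theta(\varepsilon)$. As $G(k)\le B(1)$, (11) covers all $k>N$.

**Attractivity in case (C):** Equations (2) and (3) give
$$
B(k+1)\le(1-\eta_k)B(k-N)+\eta_kW(k)=B(k-N)-\eta_kG(k). \tag{12}
$$
Summation yields $\sum_{k>N}\eta_kG(k)\le(N+1)\Gamma W(0)$. Put $\theta'=\theta(\theta(\varepsilon))$. If $\theta'(s_K-N)>(N+1)\Gamma W(0)$, then $G(k)<\theta'$ for some $N<k\le K$. By (11),
$$
G(K)\le B(K-N)\le B(k-N)<\theta(\varepsilon).
$$
A second application of (11) gives $\|z(K)\|<\varepsilon$ and $B(K)<\varepsilon$. ∎

**Remark 1 (Relation to [1] and [3]).** If $\inf_k\eta_k>0$, then (9) and (10) directly give $z(k)\to0$. Case (A) then needs the comparison with the $\kappa$-plan only at $k=0$. With $\Gamma=1$ and $\eta_k\equiv1$, this is the theorem of [1], whose comparison arguments are reused above. The setting of [3] is not contained in Theorem 1, because it admits costs of either sign and needs terminal ingredients for one objective only. On the other hand, [3] imposes a descent bound on that strictly dissipative objective at every step.

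**Remark 2 (Role of the DM).** As in [1], the selection rule in (A) can be enforced by evaluating the comparison plans. Cases (B) and (C) require global optimality. Global solutions of the Pascoletti–Serafini problems in [1] are weakly efficient, so they are covered by (B). For (C), the weighted-sum method with positive weights suffices, and these weights may approach zero. Any other solution can be made efficient by one further minimization of $W$ below its cost vector.

**Remark 3 (Terminal ingredients).** The construction in [1] adapts to semidefinite costs $\ell_i=z^\top Q_iz+v^\top R_iv$. Let $f$ be $C^1$ near the equilibrium $(0,0)$, and let this point be interior to $\mathbf Z\times\mathbf V$. Suppose that a gain $K$ stabilizes the linearization, with closed-loop matrix $A_K$. Solve
$$
A_K^\top PA_K-P=-I-\sum_i(Q_i+K^\top R_iK).
$$
The linearization error changes (4) only by $o(\|z\|^2)$. Hence $F_i(z)=z^\top Pz$, $\kappa(z)=Kz$ and a small sublevel set of $F_i$ satisfy Assumption 1 with $\gamma(s)=s^2/2$.

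### 3.3 Convergence Rate and Individual Performance

Case (B) does not cover objectives that measure only part of the state. The following local result does.

Let $\xi(z,u)$ be the vector $x$ generated by the dynamics from $z$ with inputs $u=(v_0,\dots,v_{N-1})$. For quadratic costs, write $J_i(x)=x^\top H_ix$ with block-diagonal $H_i\succeq0$, and put $H_{\mathcal I}=\sum_{i\in\mathcal I}H_i$.

**Assumption 3 (Quadratic costs and rank conditions).**

1. The map $f$ is $C^1$ near $(0,0)$, the origin is interior to $\mathbf V$, and $\gamma(s)=\gamma_0s^2$ with $\gamma_0>0$.
2. The costs are $\ell_i=z^\top Q_iz+v^\top R_iv$ and $F_i=z^\top P_iz$, with $Q_i,R_i\succeq0$ and $\sum_iR_i\succ0$. Moreover, $\ker\partial_zf(0,0)\cap\ker\sum_iQ_i=\{0\}$.
3. For each $\mathcal I\subseteq\{1,\dots,n_J\}$, the matrix $H_{\mathcal I}\,\partial_u\xi(z,u)$ has constant rank near $(0,0)$.

Item 3 is modeled on Janin's constraint qualification [13]. It holds if $f$ is linear. It also holds if every $R_i\succ0$, since the matrices then have full column rank for $\mathcal I\neq\emptyset$. Finally, it holds for arbitrary $Q_i\succeq0$ if $\partial_vf(0,0)$ has full row rank and each $R_i$ is zero or positive definite, because $\partial_u(z_1,\dots,z_N)$ is then surjective. The weights of the case study in [1] have this last pattern when $10^{-6}$ is replaced by zero.

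**Theorem 2 (Rate and performance).** *Let Assumptions 1–3 hold, and let each $x(k)$ be efficient. There are $r,c,C>0$, depending only on the problem data, such that $\Gamma\|x(0)\|^2\le r$ implies*
$$
\|x(k)\|^2\le C\,\Gamma\,e^{-cs_k}\,\|z(0)\|^2\qquad(k\ge0). \tag{13}
$$
*Suppose in addition that (C) holds, or that (A) or (B) holds and each $J_i$ vanishes only at the zero plan. Then (13) holds for every feasible initial state, with $C$ depending also on $\Gamma$.*

*In either situation, if $\eta_k\equiv\eta>0$, every objective satisfies*
$$
\sum_{k=0}^\infty\ell_i(z(k),v(k))\le\frac{C'\Gamma}{\eta}\,J_i^*(0)\left[1+\ln\!\left(1+\frac{\|z(0)\|^2}{J_i^*(0)}\right)\right]. \tag{14}
$$
*Here $C'$ depends only on $C$ and the data, and the right-hand side is read as zero if $J_i^*(0)=0$.*

The proof is given in Appendix C. The bound (14) is weaker than the one in [2], but it holds under the much weaker descent condition (2).

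## 4 Limits of the Results

### 4.1 The Descent Condition

**Proposition 1 (Divergence is necessary).** *For every $N\ge2$ there is a two-objective linear-quadratic problem, with a fixed DM rule satisfying both (A) and (C), that has the following property. If $b(0)=\infty$, $\Gamma\ge1$ and $\sum_k\eta_k<\infty$, then no closed loop with $z(0)\ne0$ converges to the origin.*

*Proof.* Let $f(z,v)=v$, $\mathbf Z=\mathbf V=\mathbf Z_0=[-1,1]^2$, $\kappa=0$, and
$$
\ell_i=\|z\|^2+\|v-A_iz\|^2,\quad F_i=18\|z\|^2,\quad A_1=4e_1e_2^\top,\quad A_2=4e_2e_1^\top .
$$
Then (4) holds with $\gamma(s)=s^2$. The DM picks an index $m$ that maximizes $\|A_mz(k)\|$, and it minimizes $J_m$ subject to the bound. The minimizer is unique by strict convexity, and therefore efficient.

The state never reaches zero. Suppose that $z(0),\dots,z(k)\ne0$ and $z(k+1)=0$. By efficiency, all inputs of $x(k)$ vanish, so the box constraints on the decision variables are inactive. Slater's condition holds, because the bound is infinite for $k=0$ and is met strictly by the candidate for $k\ge1$. The optimality condition for $v_0$ gives
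$$
\mu_1A_1z(k)+\mu_2A_2z(k)=0,\qquad\mu_1,\mu_2\ge0,\quad\mu_m\ge1.
$$
This is impossible, since the two vectors are orthogonal and $A_mz(k)\ne0$.

Hence $b(k)\ge\mathcal J^*(k-1)>0$ for all $k\ge1$. As $b(k+1)\ge(1-\eta_k)b(k)$ and $\sum_k\eta_k<\infty$, it follows that $\inf_k\min b(k)>0$.

Since $A_m^2=0$, the unconstrained minimizer of $J_m$ has $v_0=A_mz(k)/2$ and all later inputs zero. If $z(k)\to0$, this minimizer would satisfy all constraints for large $k$. But then $\|z(k+1)\|_\infty=2\|z(k)\|_\infty$ for large $k$, a contradiction. ∎

Conversely, the divergent sequences accommodate any prescribed decay of the costs.

**Proposition 2 (Arbitrary decay profiles).** *Let $\phi$ be a positive, nonincreasing sequence with $\phi(1)\ge1$ and $\phi(k)\to0$. Choose $\Gamma=\phi(1)$ and $\eta_k=1-\phi(k+1)/\phi(k)$. Then $\sum_k\eta_k=\infty$, and every cost sequence with $\mathcal J^*(k)\le\phi(k)\mathcal J^*(0)$ for $k\ge1$ meets the bounds (2).*

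*Proof.* All $\eta_k$ are less than one, and $\prod_{j=1}^{k-1}(1-\eta_j)=\phi(k)/\phi(1)\to0$. Thus the sum diverges. Dropping the second summand in (2) gives $b(k)\ge\phi(k)\mathcal J^*(0)$. ∎

Every sequence with $\mathcal J^*(0)>0$ and $\mathcal J^*(k)\to0$ admits such a $\phi$. So any closed loop with these two properties, whichever scheme produced it, meets the bounds (2) for some $\Gamma$ and some divergent sequence $(\eta_k)$.

### 4.2 The Conditions on the Costs

**Example 1.** Let $z=(p,q)$, $\mathbf Z=\mathbf Z_0=[-1,1]^2$, $\mathbf V=[-1,1]$, $\kappa=0$, and
$$
q^+=q/2+v,\qquad\ell_2=\|z\|^2+v^2.
$$
Consider three variants.

| | $p^+$ | $\ell_1$ | $F_1=F_2$ |
|---|---|---|---|
| (i) | $(1/2-q/4)\,p$ | $p^2$ | $4\Vert z\Vert^2$ |
| (ii) | $p/2$ | $\Vert z\Vert-q$ | $5\Vert z\Vert$ |
| (iii) | $p/2$ | $p^2$ | $4\Vert z\Vert^2$ |

In each variant, Assumptions 1 and 2 hold with a strict terminal decrease, and $\ell_2$ is positive definite.

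From $(p,1)$ with $p\ne0$, the inputs $(1/2,\dots,1/2,-1/2)$ produce $q_1=\dots=q_{N-1}=1$ and $q_N=0$. This plan minimizes $J_1$. It is the unique minimizer in (i) and (ii), because a larger $q$ strictly reduces the next value of $|p|$ in (i) and strictly reduces $\ell_1$ in (ii). The plan is therefore efficient in (i) and (ii), and weakly efficient in (iii).

Both of its objectives are nondecreasing in $|p|$. Selecting it at every step thus satisfies even the descent condition of [1]. Nevertheless, $z(k)\to(0,1)$.

Variant (i) shows that (B) cannot admit an objective that is definite in neither sense, and that (C) does not extend to general nonlinear dynamics. Variant (ii) shows that convexity cannot replace tameness. Variant (iii) shows that weak efficiency does not suffice in (C).

Variant (i) also shows that item 3 of Assumption 3 cannot be deleted. Take $\Gamma=1$, $b(0)=(\infty,\beta)^\top$ with small $\beta>0$, and $z(0)=(p,0)$ with $0<|p|\ll\sqrt\beta$. Minimize $J_1$ subject to the bound at every step. The plans are then small, so the box constraints are inactive. Raising $q_1$ with the other $q_j$ fixed always lowers $J_1$. Hence every minimizer has $J_2=\beta$, and it is therefore efficient. Thus $J_2^*(k)\equiv\beta$, and (13) fails for $s_k\to\infty$.

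## 5 Conclusion

Under the conditions of Theorem 1, stabilizing MOMPC does not need objectives that decrease from step to step. It suffices that the cost bound is updated by fractions with a divergent sum, and this condition is sharp. Individual definiteness in the state can be removed for the nonlinear class (B) and the linear class (C), and locally under rank conditions, but not for all nonlinear problems.

The results are nominal and use a common terminal controller. The semidefinite cases require global optimality, and their constants come from compactness arguments. Explicit constants and robustness against disturbances remain open.

## Appendix A: Proof of Lemma 2

In case (A), let $\alpha$ be the minimum of the functions $\alpha_\ell$ belonging to the stage costs. Then (6) follows from $N\ge2$, and (7) follows from (5) and the selection rule.

Now consider case (B), and fix $s>0$. It suffices to find $a>0$ with two properties:

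1. Every plan with $\max\{\|z_0\|,\|z_1\|\}\ge s$ satisfies $\mathcal J(x)\ge a\mathbf 1$.
2. For every plan $x$ with $\|z_0\|\ge s$, there is a plan $y$ from $z_1$ with $\mathcal J(y)\le\mathcal J(x)-a\mathbf 1$.

Indeed, let $\alpha(s)$ be half the supremum of all such $a\le1$, and let $\alpha(0)=0$. Property 1 gives (6). Since $x(k)$ is weakly efficient, property 2 gives (7), with the candidate in place of $y$ when $z(k-1)=0$.

**Property 1.** Suppose that $J_i(x)=0$. If $\ell_i$ is state-definite, then $z_0=z_1=0$. If it is input-definite, all inputs vanish. Also $z_N=0$, because $F_i\ge\gamma(\|\cdot\|)$ by (4). The condition on $f(\cdot,0)$ then gives $z_{N-1}=\dots=z_0=0$. Compactness yields property 1.

**Property 2.** By compactness, it suffices to obtain a uniform margin near each plan $\bar x$ with $\bar z_0\ne0$. If $\bar z_N\ne0$ or $\bar v_0\ne0$, the continuous function $\min\ell(z_0,v_0)+\gamma(\|z_N\|)$ is positive at $\bar x$. By (5), one can take $y=\sigma x$.

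Otherwise $\bar z_N=0$ and $\bar v_0=0$. Let $j<N$ be the last index with $(\bar z_j,\bar v_j)\ne0$. Then $f(\bar z_j,\bar v_j)=0$, so $\bar v_j\ne0$, and hence $j\ge1$.

For $t\in(0,1)$, let $y_t(x)$ be the trajectory from $z_1$ with inputs
$$
(v_1,\dots,v_{j-1},(1-t)v_j,v_{j+1},\dots,v_{N-1},0).
$$
Its states $z_1,\dots,z_j$ are those of $x$. For $x=\bar x$, all later inputs vanish, and all later states are $O(t)$ because $f$ is locally Lipschitz. Therefore
$$
J_i(y_t(\bar x))-J_i(\bar x)=-\ell_i(\bar z_0,0)+\big[\ell_i(\bar z_j,(1-t)\bar v_j)-\ell_i(\bar z_j,\bar v_j)\big]+T_i(t),
$$
where $T_i(t)$ collects the later stage costs and the terminal cost.

If $\ell_i$ is state-definite, the right-hand side tends to $-\ell_i(\bar z_0,0)<0$ as $t\to0$. If $\ell_i$ is input-definite, then $T_i(t)=o(t)$, and convexity bounds the bracket by
$$
-t\big(\ell_i(\bar z_j,\bar v_j)-\ell_i(\bar z_j,0)\big),
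$$
which is a negative multiple of $t$.

Fix $t$ so small that $\mathcal J(y_t(\bar x))<\mathcal J(\bar x)$ and the later states are interior to $\mathbf Z_0$. By continuity, both facts persist for plans $x$ near $\bar x$, with a uniform margin. The inputs of $y_t(x)$ lie in the convex set $\mathbf V$, so $y_t(x)$ is the required plan. ∎

## Appendix B: Proof of Lemma 3

**(a)** It suffices to show that the dominated plans are open within the compact set of all plans. Let $x+d$ dominate $x$, and let $y$ be a plan near $x$. The vector $d$ solves the linear dynamics with zero initial state. Hence $y+d/2$ solves them with the same initial state as $y$.

Regard each constraint as a tame inequality $g\le0$ on the whole vector $x$. If $g(x)=0$, then (1) gives
$$
g(y+d/2)\le g(y)+\tfrac12g(x+d)\le0.
$$
If $g(x)<0$, then $g(x+d/2)<0$ by convexity, and $g(y+d/2)<0$ by continuity. Thus $y+d/2$ is a plan.

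Each $J_i$ is tame by Lemma 1, so
$$
\mathcal J(y+d/2)-\mathcal J(y)\le\tfrac12\big(\mathcal J(x+d)-\mathcal J(x)\big).
$$
The right-hand side is nonpositive and nonzero. Hence $y$ is dominated.

**(b)** The zero plan has zero cost, so an efficient plan from the origin has zero cost as well. Under (C1), $N\ge2$ gives $z_1=0$.

Under (C2), an efficient plan is determined by its initial state and its cost vector. To see this, take two distinct plans with the same such data, and consider the first index at which their inputs differ. Their states at this index agree. By strict convexity, their midpoint has a smaller value of $W$, while no objective is larger. This contradicts efficiency. In particular, the zero plan is the only efficient plan from the origin.

**(c)** By (5),
$$
\mathcal J(\sigma x^{N-1})\le\mathcal J(x^{N-1})\le\mathcal J(x^N).
$$
Since $x^N$ is efficient, both inequalities are equalities. Backward induction gives
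$$
\mathcal J(\sigma x^j)=\mathcal J(x^j)=\mathcal J(x^N)\qquad(0\le j<N).
$$
Consequently, the terms $\ell(z_0,v_0)$ and $\gamma(\|z_N\|)$ in (5) vanish for each of $x^0,\dots,x^{N-1}$.

Under (C1), the plan $x^{N-1}$ therefore starts at the origin, and (b) gives the claim. Under (C2), the uniqueness proved in (b) gives $x^{j+1}=\sigma x^j$ for all $j<N$. Thus $x^N$ starts at the terminal state of $x^0$, which is zero. Efficiency then gives $\mathcal J(x^N)=0$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal L$ be the vector space of unconstrained trajectories of length $N$ of the linearization at $(0,0)$.

**Step 1: Local bounds.** By (4), every $P_i$ is positive definite. If $y\in\mathcal L$ and $W(y)=0$, then the inputs and the terminal state of $y$ vanish. The kernel condition in Assumption 3 then forces all states to vanish, by backward induction. Hence $W$ is positive definite on $\mathcal L$.

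A small plan differs from an element of $\mathcal L$ by $o(\|x\|)$. So there are $c_1,c_2>0$ with
$$
c_1\|x\|^2\le W(x)\le c_2\|x\|^2, \tag{15}
$$
where the lower bound holds for small plans and the upper bound for all plans.

Suppose that, for some $k_0\ge1$ and a sufficiently small $r_0$,
$$
B(k_0)+\|z(k_0)\|^2\le r_0. \tag{16}
$$
Then
$$
c_1\|x(k)\|^2\le B(k)\le r_0\qquad(k\ge k_0). \tag{17}
$$
Indeed, $\sum_iR_i\succ0$ bounds the inputs of $x(k)$ by a multiple of $\sqrt{r_0}$. If $\|z(k)\|^2\le\max\{1,1/c_1\}r_0$, the whole plan is small and (15) applies. This gives (17) at time $k$, and also $\|z(k+1)\|^2\le r_0/c_1$, which completes the induction.

**Step 2: Rescaled limits are efficient.** Let $x_n=\xi(z^n,u^n)$ be efficient plans, let $\epsilon_n\downarrow0$, and suppose that $x_n/\epsilon_n\to y$. Then $y\in\mathcal L$. The claim is that $y$ is efficient in $\mathcal L$.

Suppose that $y+d$ dominates $y$, where $d=\partial_u\xi(0,0)w$. Put $\mathcal I=\{i:H_id=0\}$. At least one index lies outside $\mathcal I$, and every such index satisfies
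$$
J_i(y+d/2)=\tfrac12\big(J_i(y)+J_i(y+d)\big)-\tfrac14d^\top H_id<J_i(y). \tag{18}
$$

Let $\Pi(z,u)$ be the orthogonal projector onto $\ker\big(H_{\mathcal I}\partial_u\xi(z,u)\big)$. It is continuous near $(0,0)$ by the constant rank assumption, and $\Pi(0,0)w=w$. For large $n$, Peano's theorem provides a solution of
$$
\dot u=\Pi(z^n,u)\,w,\qquad u(0)=u^n,
$$
on $[0,\epsilon_n/2]$, since the velocity is bounded by $\|w\|$.

Along this solution, $H_{\mathcal I}\xi(z^n,u)$ is constant. As $\ker H_{\mathcal I}\subseteq\ker H_i$ for $i\in\mathcal I$, these objectives are constant too. The endpoint $x_n'=\xi(z^n,u(\epsilon_n/2))$ satisfies $x_n'/\epsilon_n\to y+d/2$. It is a plan for large $n$, because the origin is interior to all constraint sets. By (18) and homogeneity, $x_n'$ dominates $x_n$, a contradiction.

It follows that there is $c_3$ such that all sufficiently small efficient plans satisfy
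$$
\|x\|\le c_3\|z_0\|. \tag{19}
$$
Otherwise, rescaling by $\epsilon_n=\|x_n\|$ would produce a nonzero efficient element of $\mathcal L$ with initial state zero. Such an element is dominated by $0$.

**Step 3: Contraction.** For sufficiently small $r_0$, there is $c_0\in(0,1)$ such that (16) implies
$$
W(k)\le(1-c_0)B(k-N)\qquad(k\ge k_0+N). \tag{20}
$$
If not, take counterexamples with $r_0=c_0=1/n$, and put $\epsilon_n^2=B(k-N)\in(0,1/n]$. By (17), the plans $x(k-N),\dots,x(k)$ are $O(\epsilon_n)$. So are their candidates, whose inputs are bounded through (5).

Divide by $\epsilon_n$ and pass to a subsequence. By Step 2, the plans converge to consecutive efficient elements $y^0,\dots,y^N$ of $\mathcal L$. As in the proof of (11), they satisfy $\mathcal J(y^j)\le\mathcal J(y^N)$, and moreover $W(y^N)=1$.

The candidate belonging to $y^j$ converges to an element of $\mathcal L$ obtained by shifting $y^j$ and appending one input. This limit satisfies (5), because (5) is homogeneous of degree two. The proof of Lemma 3(c) under (C2) uses only such shifts, linearity, convexity, and strict convexity of $\sum_i\ell_i(z,\cdot)$. It therefore applies in $\mathcal L$ and gives $W(y^N)=0$, a contradiction.

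**Step 4: Local rate.** From (12) and (20),
$$
B(k+1)\le e^{-c_0\eta_k}B(k-N).
$$
Assume $B(K+1)>0$, as there is nothing to prove otherwise, and multiply these inequalities for $k=k_0+N,\dots,K$. Each ratio $B(j+1)/B(j)\le1$ with $k_0\le j\le K$ occurs at most $N+1$ times. Hence
$$
\big(B(K+1)/B(k_0)\big)^{N+1}\le\exp\Big(-c_0\sum_{k=k_0+N}^K\eta_k\Big).
$$
With $c=c_0/(N+1)$ and $\eta_k\le1$, this yields
$$
c_1\|x(k)\|^2\le B(k)\le e^{1-c(s_k-s_{k_0})}B(k_0)\qquad(k\ge k_0). \tag{21}
$$
If $\Gamma\|x(0)\|^2$ is sufficiently small, then (16) holds with $k_0=1$. By (15) and (19), $B(1)\le\Gamma c_2c_3^2\|z(0)\|^2$. Together with (19) for $k=0$, this proves (13).

**Step 5: All feasible initial states.** Under the additional hypotheses, $x(0)\to0$ uniformly as $z(0)\to0$. In case (C), Lemma 3 shows that $W(0)\to0$, so the inputs tend to zero. In cases (A) and (B), the assertion follows from (8), compactness, and the hypothesis that each $J_i$ vanishes only at the zero plan. Thus Step 4 covers a neighborhood of the origin.

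Next, there is $S'>0$, depending only on $\Gamma$ and the data, such that $s_{k_0}\ge S'$ implies (16). In case (C), this was shown at the end of the proof of Theorem 1, since $W(0)$ is bounded. In cases (A) and (B), that proof provides $k\le k_0$ at which $g(k)$ and $\min\mathcal J^*(k)$ are as small as desired. The plan $x(k)$ is then small, and so is $B(k_0)\le W(k)+g(k)$. The state $z(k_0)$ is small by Theorem 1.

At the first such time, $s_{k_0}\le S'+1$. Before that time, or if it never occurs, the plans are bounded. With (21), $\|x(k)\|^2e^{cs_k}$ is therefore uniformly bounded. This gives (13) outside the neighborhood.

**Step 6: Performance.** For $\eta_k\equiv\eta$, equations (2), (3) and (13) give
$$
\ell_i(z(k),v(k))\le J_i^*(k)\le\Gamma\min\big\{J_i^*(0),\ Me^{-c\eta k}\big\},\qquad M=c_2C\|z(0)\|^2.
$$
If $J_i^*(0)=0$, every term vanishes. Otherwise, split the sum at
$$
k_1=\big\lceil(c\eta)^{-1}\ln\big(1+M/J_i^*(0)\big)\big\rceil .
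$$
The sum is then at most $\Gamma J_i^*(0)\big(k_1+(1-e^{-c\eta})^{-1}\big)$, which implies (14). ∎

## References

[1] M. Herrmann-Wicklmayr and K. Flaßkamp. Individual minima-informed multi-objective model predictive control for fixed point stabilization. arXiv:2510.23454, 2025.

[2] L. Grüne and M. Stieler. Multiobjective model predictive control for stabilizing cost criteria. *Discrete Contin. Dyn. Syst. Ser. B*, 24(8):3905–3928, 2019.

[3] G. Eichfelder, L. Grüne, L. Krügel and J. Schießl. Relaxed dissipativity assumptions and a simplified algorithm for multiobjective MPC. *Comput. Optim. Appl.*, 2023. arXiv:2202.08560.

[4] M. A. Müller and F. Allgöwer. Improving performance in model predictive control: Switching cost functionals under average dwell-time. *Automatica*, 48, 2012.

[5] E. Niepötter, A. Grimm and T. Cunis. Novel multi-objective switched model predictive control with feasibility and stability guarantees. arXiv:2511.12145, 2025.

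[6] Z. Wang and G. Hu. Economic MPC of nonlinear systems with non-monotonic Lyapunov functions and its application to HVAC control. arXiv:1707.05044, 2017.

[7] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50(5):546–558, 2005.

[8] J. Köhler, M. N. Zeilinger and L. Grüne. Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs. arXiv:2110.11021, 2021.

[9] D. L. Kleinman. Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation. *IEEE Trans. Automat. Control*, 19, 1974.

[10] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 14(4):1043–1056, 2004.

[11] K. Mita, E. H. Fukuda and N. Yamashita. Nonmonotone line searches for unconstrained multiobjective optimization problems. *J. Global Optim.*, 75, 2019.

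[12] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer. *Non-Linear Parametric Optimization*. Akademie-Verlag, 1982.

[13] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Math. Programming Stud.*, 21:110–126, 1984.
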